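# Mutual Information of Rectangular Matrix Denoising for General Rotationally Invariant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the asymptotic mutual information between a rotationally invariant rectangular matrix of extensive rank and its observation in additive rotationally invariant noise. Earlier formulas require Gaussian noise. Under a uniform integrability condition, the answer is the rectangular free entropy of the limiting spectrum of the observation, minus the entropy per entry of the noise. The spectra may be unbounded and the signal may be rank deficient. We also characterize when the mutual information per entry stays bounded, and show that the limiting spectra do not determine it. Finally, we prove the formula for the minimum mean squared error (MMSE) and the optimality of the rectangular rotational invariant estimator, both conjectured by Pourkamali and Macris for general noise.

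## I. Introduction

In matrix denoising, a signal $S\in\mathbb R^{N\times M}$ has to be recovered from
$$Y=\sqrt\lambda\,S+Z,\tag{1}$$
where $\lambda>0$ is fixed and $Z$ is an independent noise matrix. We take both matrices to be *invariant*: their laws are unchanged by $X\mapsto UXV^T$ for orthogonal $U,V$. We let $N\le M$ and $N/M\to\alpha\in(0,1]$, since the other case follows by transposition. The quantities of interest are the mutual information $\mathcal I_N(S;Y)$ and $\mathrm{MMSE}_N=\frac1N\mathbb E\|S-\mathbb E[S|Y]\|^2$.

For Gaussian noise, Pourkamali and Macris [1], [2] proved that $\frac1{NM}\mathcal I_N$ converges to an expression involving a rectangular spherical integral. They assume that the limiting spectrum of the signal has compact support and finite logarithmic energy. Troiani et al. [3] derived an explicit value for this integral. For symmetric matrices in Gaussian noise, a formula in terms of free entropy is given in [4].

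Less is known for general invariant noise. The rotational invariant estimator (RIE) of Bun et al. [5] was extended to rectangular matrices in [1], [2] by the replica method, and its optimality was left as a conjecture. Semerjian [6] established optimality in the symmetric case relative to polynomial estimators whose degree is fixed as $N\to\infty$. Recent work treats spiked signals in invariant noise [7] and extensive-rank signals in entrywise noise [8], [9]. To our knowledge, no formula for the mutual information has been proved for extensive rank and general invariant noise.

This paper proves such a formula, together with the conjecture on the RIE. Outside the Gaussian case the partition function is no longer a spherical integral, so we compute the entropy of $Y$ directly. The upper bound is a volume estimate. For the lower bound, we show that rotating $S$ and $Z$ moves $Y$ in every direction at bounded cost. Consequently, outside an event of vanishing probability, the Fisher information of $Y$ has the same order as that of a Gaussian matrix.

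*Organization:* Section II states the results. Sections III and IV deduce them from four propositions, which are proved in the appendices. Section V gives examples.

*Notation:* $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert–Schmidt norm, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. The positive constants $c,C$ do not depend on $N$. The differential entropy $h(X)$ is $-\infty$ if $X$ has no density. The entropy per entry is
$$\mathsf h_N(X)=\tfrac1{NM}\,h(\sqrt N X).$$
We write $\bar\mu$ for the symmetrization of a measure $\mu$ on $\mathbb R_+$.

## II. Main Results

### A. Preliminaries on Random Matrix Theory

A sequence of invariant matrices $X$ is *admissible* if $\sup_N\frac1N\mathbb E\|X\|^2<\infty$ and its empirical singular value distribution (ESD) converges weakly, in probability, to a deterministic law $\mu_X$.

**Assumption 1.** $S$ and $Z$ are independent and admissible.

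A sum of independent admissible matrices is admissible, and its limiting ESD is the rectangular free convolution of the two limits [10], [11]. Thus $\mu_Y=\mu_{\sqrt\lambda S}\boxplus_\alpha\mu_Z$.

Let $\mu$ have a finite second moment. Its *rectangular free entropy* is
$$\chi_\alpha(\mu)=\frac\alpha2\iint\ln|x^2-y^2|\,d\mu(x)d\mu(y)+(1-\alpha)\int\ln x\,d\mu(x)+c_\alpha,$$
$$c_\alpha=\frac12\ln2\pi+\frac34+\frac{2-\alpha}4\ln\alpha+\frac{(1-\alpha)^2}{4\alpha}\ln(1-\alpha).$$
Terms with a factor $1-\alpha$ are omitted when $\alpha=1$. Up to normalization, this is Benaych-Georges' rectangular version [12] of Voiculescu's free entropy [13]. It takes values in $[-\infty,\infty)$.

For $u\le0$ put
$$\mathcal M_\mu(u)=\int\frac{ut^2}{1-ut^2}\,d\mu(t),\qquad \mathcal H_\mu(u)=u\,(1+\mathcal M_\mu(u))(1+\alpha\mathcal M_\mu(u)).$$
The *rectangular R-transform* is $\mathcal C_\mu=\mathcal M_\mu\circ\mathcal H_\mu^{-1}$, defined on a left neighbourhood of $0$.

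### B. Mutual Information

**Assumption 2.** $\sqrt NZ$ has a density $p_N$, and the variables $\frac1{NM}\ln_+p_N(\sqrt NZ)$ are uniformly integrable.

This holds, for example, whenever $p_N\le e^{CNM}$. No smoothness is required.

**Theorem 1 (Mutual Information).** *Suppose that Assumption 1 holds and $\mu_S\neq\delta_0$.*

*(a) For all large $N$,*
$$-c\,\mathsf h_N(Z)-C\le\tfrac1{NM}\mathcal I_N(S;Y)\le-\mathsf h_N(Z)+C.$$
*In particular, the mutual information per entry stays bounded if and only if $\mathsf h_N(Z)$ does.*

*(b) If Assumption 2 also holds, then $\chi_\alpha(\mu_Y)$ is finite and*
$$\frac1{NM}\mathcal I_N(S;Y)=\chi_\alpha\big(\mu_{\sqrt\lambda S}\boxplus_\alpha\mu_Z\big)-\mathsf h_N(Z)+o(1).\tag{2}$$

Section V shows that Assumption 2 cannot be replaced by boundedness of $\mathsf h_N(Z)$, and that $\mu_S\ne\delta_0$ is needed.

### C. Rectangular RIE

Let $\mathcal G(z)=\int(z-s)^{-1}d\bar\mu_Y(s)$. For $z=iv$ with $v$ large, define
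$$\mathcal L(z)=\mathcal C_{\mu_Z}\Big(\mathcal G(z)\big[\alpha\mathcal G(z)+\tfrac{1-\alpha}z\big]\Big).$$
Let $Y=\sum_{i\le N}\gamma_iu_iv_i^T$ be a singular value decomposition.

**Theorem 2 (MMSE).** *Suppose that Assumption 1 holds and $\frac1N\mathbb E\|S\|^2\to\int x^2d\mu_S$. Then $\mathcal L$ extends analytically to the upper half-plane. As $\eta\downarrow0$, the functions*
$$\xi_\eta(x)=\frac1{\sqrt\lambda}\Big[x-\frac{\operatorname{Im}\mathcal L(x+i\eta)}{\operatorname{Im}\mathcal G(x+i\eta)}\Big]$$
*converge $\mu_Y$-almost everywhere to some $\xi^*\in L^2(\mu_Y)$, and*
$$\lim_{N\to\infty}\mathrm{MMSE}_N=\int x^2\,d\mu_S-\int(\xi^*)^2\,d\mu_Y.\tag{3}$$
*For bounded continuous $f$ with $f(0)=0$, the limiting mean squared error of $\sum_if(\gamma_i)u_iv_i^T$ exceeds (3) by exactly $\int(f-\xi^*)^2d\mu_Y$.*

The function $\xi^*$ is the one proposed in [1], written in a form that does not require $\mu_Y$ to have a density. The excess error tends to zero if we take $f$ to be $\xi_\eta$ clipped to $[-L,L]$, and let $\eta\to0$ and then $L\to\infty$.

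## III. Computation of the Mutual Information

### A. From Fisher Information to Free Entropy

The Fisher information $\Phi(X)$ is the least $K\in[0,\infty]$ such that
$$(\mathbb E\operatorname{div}f(X))^2\le K\,\mathbb E\|f(X)\|^2$$
for all smooth compactly supported vector fields $f$. If it is finite, then $X$ has a density $p$ and $\Phi(X)=\int\|\nabla p\|^2/p$. Fisher information was used to relate matrix entropy to free entropy for convex potentials by Jekel [14]. We need the following criterion.

**Proposition 1.** *If $X$ is admissible, then $\limsup\mathsf h_N(X)\le\chi_\alpha(\mu_X)$. If also $\Phi(X)=O(N^3)$, then $\mathsf h_N(X)\to\chi_\alpha(\mu_X)>-\infty$.*

*Proof.* Appendix A.

### B. Smoothing by Rotations

Let $\mathfrak g$ be the space of pairs $(\Omega,\Omega')$ of antisymmetric matrices of sizes $N$ and $M$. Infinitesimal rotations of $A$ are described by $L_A(\Omega,\Omega')=\Omega A-A\Omega'$. The adjoint map is
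$$L_A^*H=\tfrac12\big(HA^T-AH^T,\ H^TA-A^TH\big).$$
Let $\hat A$ be obtained by applying $\tanh$ to the singular values of $A$, and define
$$\operatorname{gap}(A_1,\dots,A_k)=\min_{\|H\|=1}\sum_{l=1}^k\|L^*_{\hat A_l}H\|^2.$$
A common rotation $A_l\mapsto UA_lV^T$ leaves the gap unchanged. A random tuple *has a gap* if $\mathbb P(\operatorname{gap}\ge c)\to1$ for some $c>0$.

**Proposition 2.** *Fix $k$, and let $X_1,\dots,X_k$ be independent invariant matrices that have a gap. There is an event $\mathcal A$, determined by these matrices and an independent uniform variable, such that $\mathbb P(\mathcal A)\to1$ and, conditionally on $\mathcal A$, the sum $\sum_lX_l$ is invariant with Fisher information $O(N^3)$.*

*Proof.* Appendix B.

**Proposition 3.** *Let $X$ be admissible with $\mu_X\ne\delta_0$.*

*(i) For some fixed $k$, a tuple of $k$ independent copies of $X$ has a gap.*

*(ii) If $Z$ is admissible and independent of $X$, and $\mu_Z$ has no atoms, then $(X,Z)$ has a gap.*

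*Proof.* Appendix C.

### C. Proof of Theorem 1

If $h(Z)>-\infty$, then $\mathcal I_N(S;Y)=h(Y)-h(Z)$.

*Part (b).* Assumption 2 gives $\mathsf h_N(Z)\ge-C$. By Proposition 1, $\chi_\alpha(\mu_Z)>-\infty$, so $\mu_Z$ has no atoms. Apply Propositions 3(ii) and 2 to $(\sqrt\lambda S,Z)$. Conditionally on the resulting event $\mathcal A$, the matrix $Y$ is still admissible with limit $\mu_Y$. Proposition 1 therefore gives
$$\mathsf h_N(Y|\mathcal A)\to\chi_\alpha(\mu_Y)>-\infty.$$
Since conditioning reduces entropy,
$$\mathsf h_N(Y)\ge\mathbb P(\mathcal A)\,\mathsf h_N(Y|\mathcal A)+\mathbb P(\mathcal A^c)\,\mathsf h_N(Z|S,\mathcal A^c).$$
Put $q=\mathbb P(\mathcal A^c|S)$. Given $S$ and $\mathcal A^c$, the density of $\sqrt NZ$ is at most $p_N/q$. Hence the last term is at least
$$\frac1{NM}\Big(\mathbb E[q\ln q]-\mathbb E\big[1_{\mathcal A^c}\ln_+p_N(\sqrt NZ)\big]\Big),$$
which tends to zero by Assumption 2. Thus $\liminf\mathsf h_N(Y)\ge\chi_\alpha(\mu_Y)$. The first part of Proposition 1 gives the reverse bound, and (2) follows.

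*Part (a).* The second moment bound gives $\mathsf h_N(Y)\le C$, which proves the upper bound.

For the lower bound, take independent copies $X_1,\dots,X_k$ of $\sqrt\lambda S$ as in Proposition 3(i), and put $\Sigma_l=X_1+\dots+X_l$. Propositions 2 and 1 give an event $\mathcal A$, independent of $Z$, with $\mathbb P(\mathcal A)\ge\frac12$ and $\mathsf h_N(\Sigma_k|\mathcal A)\ge-C$ for large $N$.

Let $Z_t=Z+tW$, where $W$ is an independent standard Gaussian matrix. We use the telescoping argument of Kaimanovich and Vershik [15]. By data processing,
$$h(\Sigma_k+Z_t)-h(Z_t)=\sum_{l=1}^k\mathcal I_N(X_l;\Sigma_l+Z_t)\le k\,\mathcal I_N(S;Y).$$
Adding an independent summand does not decrease entropy, so
$$h(\Sigma_k+Z_t)\ge\mathbb P(\mathcal A)\,h(\Sigma_k|\mathcal A)+\mathbb P(\mathcal A^c)\,h(Z_t).$$
Together with $\mathcal I_N\ge0$, these bounds give $\frac1{NM}\mathcal I_N\ge\frac1{2k}(-C-\mathsf h_N(Z_t))$. Finally, $\limsup_{t\to0}h(Z_t)\le h(Z)$, because second moments converge and relative entropy with respect to a Gaussian law is lower semicontinuous. $\square$

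## IV. Computation of MMSE

The oracle estimator of [1], [5] uses the coefficients $o_i=u_i^TSv_i$. The next proposition identifies their local averages and shows that fluctuations around these averages carry no energy.

**Proposition 4.** *Under the assumptions of Theorem 2, the extension of $\mathcal L$ and the limit $\xi^*\in L^2(\mu_Y)$ exist, and $\xi_\eta(0)=0$. For bounded continuous $f$ with $f(0)=0$,*
$$\frac1N\mathbb E\sum_if(\gamma_i)o_i\to\int f\xi^*\,d\mu_Y,\qquad\limsup_N\frac1N\mathbb E\sum_io_i^2\le\int(\xi^*)^2d\mu_Y.\tag{4}$$

*Proof.* Appendix D.

*Proof of Theorem 2.* Expand the square and use the first limit in (4). The error of $\sum_if(\gamma_i)u_iv_i^T$ converges to the right side of (3) plus $\int(f-\xi^*)^2d\mu_Y$. The last term can be made arbitrarily small, which gives the upper bound in (3).

For the lower bound, average $U^T\Theta(UYV^T)V$ over Haar matrices $U,V$. This makes any estimator $\Theta$ equivariant and, by Jensen's inequality, does not increase its error. An equivariant $\Theta(Y)$ is fixed by every rotation that fixes $Y$. These include the sign change of one pair $(u_i,v_i)$, and reflections on the right that fix $v_1,\dots,v_N$. Therefore $\Theta(Y)=\sum_i\theta_iu_iv_i^T$, and
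$$\|S-\Theta(Y)\|^2\ge\|S\|^2-\sum_io_i^2.$$
The second part of (4) completes the proof. $\square$

## V. Examples

The entropies below are computed from (5) in Appendix A. Here $W$ has i.i.d. $\mathcal N(0,1/N)$ entries.

### A. Gaussian Noise

For $Z=W$, the limit in (2) is $\chi_\alpha(\mu_Y)-\frac12\ln2\pi e$. This covers the setting of [1], [2] without their conditions on the support and logarithmic energy of $\mu_S$. Dilating $\mu$ by $s$ adds $\ln s$ to $\chi_\alpha(\mu)$. For a signal distributed as $W$, we therefore recover the scalar value $\frac12\ln(1+\lambda)$.

### B. Independent Singular Values

Let the singular values of $Z$ be i.i.d. with a bounded density and a finite second moment. Their ordered vector $\gamma$ has density at most $N!\,C^N$ and entropy $O(N\ln N)$. The quantity $\mathcal E_N(\gamma)$ in (5) is bounded in $L^2$. Hence Assumption 2 holds, and
$$\tfrac1{NM}\mathcal I_N(S;Y)\to\chi_\alpha(\mu_Y)-\chi_\alpha(\mu_Z).$$
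For the uniform law on $[0,2]$ and $\alpha=1$, the noise simulated in [1], the limit is
$$\frac12\iint\ln|x^2-y^2|\,d\mu_Y(x)d\mu_Y(y)+\frac32-\ln4.$$

### C. Rigid Noise

Fix $t>0$. Give $Z$ the singular values $2i/N+e^{-tN}\upsilon_i$, with $\upsilon_i$ i.i.d. uniform on $[0,1]$. Again $\mu_Z$ is uniform on $[0,2]$, and $p_N\le e^{CNM}$. This time $\mathsf h_N(Z)\to\chi_\alpha(\mu_Z)-\alpha t$.

Compared with i.i.d. uniform singular values, the limiting mutual information is larger by $\alpha t$ for every $\lambda>0$. The limiting spectra and the limiting MMSE are the same. Taking $S=0$ with this noise shows that (2) needs $\mu_S\ne\delta_0$.

### D. Rare Events

Let $N=M$ be even, and give $S$ the singular values $0$ and $1$, each with multiplicity $N/2$. Let $Z=e^{-N}W$ with probability $1/N$, and $Z=W$ otherwise. Then $\mathsf h_N(Z)$ is bounded.

On the rare event, half of the singular values of $Y$ are at most $e^{-N}\|W\|_{\rm op}$, so its conditional entropy per entry is at most $-N/4+O(1)$. It follows that $\limsup\mathsf h_N(Y)\le\chi_1(\mu_Y)-\frac14$, and (2) fails.

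## Appendix A. Proof of Proposition 1

For $0\le\gamma_1\le\dots\le\gamma_N$, put
$$\mathcal E_N(\gamma)=\frac1{NM}\Big[\sum_{i<j}\ln(\gamma_j^2-\gamma_i^2)+(M-N)\sum_i\ln\gamma_i\Big].$$
By the Jacobian of the singular value decomposition [16], the image of Lebesgue measure under the ordered singular value map is $K_{N,M}\,e^{NM\mathcal E_N(\gamma)}d\gamma$, where
$$K_{N,M}=\frac{2^N\pi^{N(M+1)/2}}{\prod_{j=1}^N\Gamma(j/2)\,\Gamma((M-N+j)/2)}.$$
Stirling's formula gives $\sum_{j\le n}\ln\Gamma(j/2)=\frac{n^2}4(\ln\frac n2-\frac32)+O(n\ln 2n)$. Hence $\frac1{NM}\ln K_{N,M}+\frac12\ln N\to c_\alpha$. An invariant $X$ with a finite second moment and ordered singular values $\gamma$ thus satisfies
$$\mathsf h_N(X)=\frac{h(\gamma)}{NM}+\mathbb E\,\mathcal E_N(\gamma)+c_\alpha+o(1),\tag{5}$$
where the error depends only on $N$ and $M$.

*Upper bound.* For $\theta\in(0,1)$, define $\mathcal E_N^\theta$ and $\chi_\alpha^\theta$ by replacing $\ln(\cdot)$ with $\ln\max(\cdot,\theta)$ in the sums and integrals. Weak convergence and the second moment bound give
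$$\mathbb E\,\mathcal E_N^\theta(\gamma)+c_\alpha\to\chi^\theta_\alpha(\mu_X).$$
The second moment bound also gives $h(\gamma)\le CN$. Since $\mathcal E_N\le\mathcal E_N^\theta$ and $\chi_\alpha^\theta\downarrow\chi_\alpha$ as $\theta\downarrow0$, the first claim follows.

*Lower bound.* We use the HWI inequality of Otto and Villani with Lebesgue reference measure [17]. For any coupling of random vectors with finite second moments and $\Phi(X)<\infty$,
$$h(X')\le h(X)+\sqrt{\Phi(X)\,\mathbb E\|X-X'\|^2}.\tag{6}$$
Represent $X$ with Haar singular vectors independent of $\gamma$. Let $X'$ have the same singular vectors and the singular values
$$\gamma_i'=\gamma_i+\varepsilon(i+\upsilon_i)/N,$$
where the $\upsilon_i$ are i.i.d. uniform on $[0,\frac12]$ and independent of $X$. Then $\gamma'$ is ordered, $h(\gamma')\ge N\ln\frac\varepsilon{2N}$, and $\|X-X'\|^2\le4N\varepsilon^2$. For $i<j$,
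$$\gamma_j'^2-\gamma_i'^2\ge\max\Big(\gamma_j^2-\gamma_i^2,\ \frac{\varepsilon^2(j-i)^2}{4N^2}\Big),\qquad\gamma_i'\ge\max\Big(\gamma_i,\frac{\varepsilon i}N\Big).$$
Now use the elementary bounds
$$\ln\max(a,b)\ge\ln\max(a,\theta)-\ln_+(\theta/b),\qquad\sum_{j\ge1}\ln_+(L/j)\le L.$$
They give $\mathcal E_N(\gamma')\ge\mathcal E_N^\theta(\gamma)-C\sqrt\theta/\varepsilon$. With $\varepsilon=\theta^{1/4}$, equations (5) and (6) yield
$$\liminf_N\mathsf h_N(X)\ge\chi_\alpha^\theta(\mu_X)-C\theta^{1/4}.$$
The right side is finite, so the upper bound shows that $\chi_\alpha(\mu_X)$ is finite. Letting $\theta\to0$ finishes the proof. $\square$

## Appendix B. Proof of Proposition 2

The proof is a finite-dimensional form of Malliavin's integration by parts [18], with the dependence on $N$ tracked.

### A. Reduction to Bounded Matrices

Let $A$ be rectangular diagonal with entries $a_i\ge0$. For $i,j\le N$ put $H^\pm_{ij}=(H_{ij}\pm H_{ji})/2$. Expanding the definition of $L_A^*$ gives
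$$2\|L_A^*H\|^2=\sum_{i,j\le N}\big[(a_i-a_j)^2(H^+_{ij})^2+(a_i+a_j)^2(H^-_{ij})^2\big]+\sum_{i\le N<j}a_i^2H_{ij}^2.\tag{7}$$
Since $\tanh$ is odd and 1-Lipschitz, $\|L_{\hat A}^*H\|\le\|L_A^*H\|$ for all $H$. Hence $L_{\hat A}=L_AK_A$ for a linear contraction $K_A$ of $\mathfrak g$.

Condition on the singular values, so that $X_l=U_lA_lV_l^T$ with $A_l$ fixed and diagonal. Here $g=(U_l,V_l)_l$ is Haar distributed on $(O(N)\times O(M))^k$. Put $F(g)=\sum_lX_l$. For $\omega\in\mathfrak g^k$, let $\partial_\omega$ be the derivative along $ge^{t\omega}$ at $t=0$. With $K=\bigoplus_lK_{A_l}$, define
$$B\omega=\partial_{K\omega}F=\sum_lU_l(L_{\hat A_l}\omega_l)V_l^T.$$
The smallest eigenvalue of $BB^*$ is $\operatorname{gap}(X_1,\dots,X_k)$.

Left or right multiplication by $\Omega$ on $\mathbb R^{N\times M}$ has operator norm at most $\|\Omega\|$ and Hilbert–Schmidt norm at most $\sqrt M\|\Omega\|$. Therefore, uniformly in the $A_l$,
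$$\|B\|_{\rm op}\le C,\qquad\|\partial_\omega B\|_{\rm op}\le C\|\omega\|,\qquad\|\partial_\omega B\|\le C\sqrt N\|\omega\|.$$

Choose $c$ with $\mathbb P(\operatorname{gap}\ge c)\to1$, and put $\varphi=\min\{1,(2\operatorname{gap}/c-1)_+\}$. This function is Lipschitz, with $\|\nabla\varphi\|\le C$. On its support, $Q=KB^*(BB^*)^{-1}$ satisfies
$$\partial_{QH}F=H,\qquad\|Q\|_{\rm op}\le C,\qquad\|\partial_\omega Q\|\le C\sqrt N\|\omega\|.\tag{8}$$
We extend $\varphi Q$ by zero.

### B. Integration by Parts

Let $(\omega^a)$ be an orthonormal basis of $\mathfrak g^k$, with corresponding derivatives $\partial_a$. For a smooth $\mathfrak g^k$-valued function $u$, put $\operatorname{div}u=\sum_a\partial_au_a$. Integrate by parts twice and use $[\partial_\omega,\partial_{\omega'}]=\partial_{[\omega,\omega']}$:
$$\mathbb E(\operatorname{div}u)^2=\mathbb E\sum_{a,b}\partial_au_b\,\partial_bu_a-\mathbb E\sum_b\langle[u,\omega^b],\nabla u_b\rangle.$$
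Since $\sum_b\|[u,\omega^b]\|^2\le4M\|u\|^2$, Cauchy–Schwarz gives
$$\mathbb E(\operatorname{div}u)^2\le2\,\mathbb E\|\nabla u\|^2+M\,\mathbb E\|u\|^2.$$
By approximation, this also holds for Lipschitz $u$.

Apply it to $u=\varphi Qe$, where $e$ runs over the standard basis of $\mathbb R^{N\times M}$. By (8) and $\dim\mathfrak g^k=O(N^2)$,
$$\sum_e\mathbb E(\operatorname{div}(\varphi Qe))^2\le2\,\mathbb E\sum_a\|\partial_a(\varphi Q)\|^2+M\,\mathbb E\|\varphi Q\|^2\le CN^3.$$
On the support of $\varphi$ we also have $\sum_e\langle\nabla\varphi,Qe\rangle^2\le C$.

For a test vector field $f$, (8) gives $(\operatorname{div}f)(F)=\sum_e\partial_{Qe}(f_e\circ F)$. Integrating by parts,
$$\begin{aligned}\big|\mathbb E[\varphi^2(\operatorname{div}f)(F)]\big|&=\Big|\sum_e\mathbb E\big[\varphi f_e(F)\big(\operatorname{div}(\varphi Qe)+\langle\nabla\varphi,Qe\rangle\big)\big]\Big|\\&\le CN^{3/2}\big(\mathbb E[\varphi^2\|f(F)\|^2]\big)^{1/2}.\end{aligned}$$
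The constant does not depend on the singular values, so by Jensen's inequality the bound survives averaging over them.

Take $\mathcal A=\{\upsilon\le\varphi^2\}$, with $\upsilon$ independent and uniform on $[0,1]$. Then $\mathbb P(\mathcal A)\to1$, and the conditional Fisher information is at most $C^2N^3/\mathbb P(\mathcal A)$. The conditional law is invariant because a common rotation does not change $\varphi$. $\square$

## Appendix C. Proof of Proposition 3

The gap is an estimate of quantum expander type [19]. We prove it first for test matrices whose nonzero singular values are equal, in the spirit of the converse expander mixing lemma [20].

We use concentration of Haar measure [21, Theorem 5.17]. On a product of groups $SO(n_l)$ with all $n_l\ge N\ge3$, a real function $F$ that is $L$-Lipschitz for the Euclidean distance satisfies
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-c_0Nt^2/L^2},\tag{9}$$
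where $c_0>0$ is absolute.

### A. An Estimate on Block Matrices

A *block space of width $w$* consists of all matrices supported on a set $\bigcup_rI_r\times J_r$. Here the nonempty row sets $I_r$ are disjoint, the column sets $J_r$ are disjoint, and all have size at most $w$.

Let $T_1,\dots,T_k$ be independent random matrices of a common size with $N$ rows. Suppose that $\|T_l\|_{\rm op}\le1$ and that each law is invariant under left rotations. Put
$$\tau=\frac1{kN}\sum_l\|T_l\|^2,\qquad q(H,H')=\frac1{2k}\sum_l\langle T_l^TH-H^TT_l,\ T_l^TH'-H'^TT_l\rangle.$$

**Lemma 1.** *For each $\zeta\in(0,1)$ there is $\varepsilon\in(0,1)$, depending only on $\zeta$, with the following property. Given two deterministic block spaces of width $w\le\varepsilon kN$, with probability tending to one,*
$$|q(H,H')-\tau\langle H,H'\rangle|\le\zeta\|H\|\|H'\|$$
*for all $H$ in the first space and all $H'$ in the second.*

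*Proof.* The form to be bounded is
$$\beta(H,H')=\frac1k\sum_l\big[\langle T_l^TH,T_l^TH'\rangle-\operatorname{Tr}(T_l^THT_l^TH')\big]-\tau\langle H,H'\rangle.$$
It is symmetric, and
$$|\beta(H,H')|\le3\|H\|_{\rm op}\|H'\|_*.\tag{10}$$
Put $\theta=\zeta^2/36$. Let $\mathcal K_m$ and $\mathcal K_m'$ be the sets of contractions of rank at most $m$ in the two spaces.

Replace $T_l$ by $O_lT_l$, with $O_l$ independent and Haar on $SO(N)$, and condition on the $T_l$. Fix $H\in\mathcal K_m$ and $H'\in\mathcal K_m'$. The identity $\mathbb E\,O_{ij}O_{i'j'}=\delta_{ii'}\delta_{jj'}/N$ gives
$$|\mathbb E\beta(H,H')|=\frac1{kN}\Big|\sum_l\langle HT_l^T,H'T_l^T\rangle\Big|\le\frac mN.$$
As a function of $(O_l)$, $\beta(H,H')$ is $4\sqrt{m/k}$-Lipschitz. By (9), for large $N$,
$$\mathbb P\big(|\beta(H,H')|>\theta m/2\big)\le2e^{-c_1\theta^2kNm},$$
where $c_1>0$ is absolute.

An element of $\mathcal K_m$ has blocks $A_rB_r^T$, where $A_r,B_r$ are contractions with $m_r$ columns and $\sum_rm_r=m$. There are at most $N^m$ choices of $(m_r)$. Choose $\theta/24$-nets in operator norm for the factors. By the volume bound, this gives a $\theta/12$-net of $\mathcal K_m$ with at most $N^m(72/\theta)^{2wm}$ points. The same holds for $\mathcal K_m'$.

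By (10), passing to the nets changes $\beta$ by at most $\theta m/2$. If $\varepsilon$ is small enough in terms of $\theta$, a union bound over the nets and over $m\ge1$ applies. With probability tending to one, $|\beta|\le\theta m$ on $\mathcal K_m\times\mathcal K_m'$ for every $m$. Combining this with (10), on $\mathcal K_m\times\mathcal K'_{m'}$ we get
$$|\beta|\le3\min(m,\theta m')+3\min(m',\theta m).$$

For general $H$, write $H=\int_0^\infty H_s\,ds$, where $H_s$ replaces the singular values above $s$ by $1$ and the others by $0$. It lies in the same block space. Let $m(s)$ be its rank, and let $\sigma(u)$ be the $\lceil u\rceil$-th largest singular value of $H$, extended by zero. Define $m'$ and $\sigma'$ likewise for $H'$. Then
$$\iint\min\big(m(s),\theta m'(s')\big)\,ds\,ds'=\int_0^\infty\sigma(u)\sigma'(u/\theta)\,du\le\sqrt\theta\,\|H\|\|H'\|.$$
Hence $|\beta(H,H')|\le6\sqrt\theta\,\|H\|\|H'\|=\zeta\|H\|\|H'\|$. $\square$

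### B. Proof of the Proposition

Put $\rho=\int\tanh^2x\,d\mu_X>0$. The estimates below hold with probability tending to one.

*Part (i).* Apply Lemma 1 with $T_l=\hat X_l$ and $\zeta=\rho/2$. Choose $k$ so that $\varepsilon kN\ge M$. The whole matrix space is then an allowed block space, and $\tau\to\rho$ in probability. Thus, for all $H$,
$$\sum_l\|L^*_{T_l}H\|^2\ge\frac k2\,q(H,H)\ge\frac{k\rho}6\|H\|^2.$$

*Part (ii).* Condition on $Z$ and apply a common rotation. We may then assume that $D=\hat Z$ is diagonal, with entries $d_1\le\dots\le d_N$. Write $T=\hat X=[T'\ T'']$, with $T'$ square. By right invariance and (9), $\frac1N\|T'\|^2\to\alpha\rho$ in probability.

Apply Lemma 1 to $T'$ with $k=1$ and $\zeta=\alpha\rho/4$, and put $b=\lfloor\varepsilon N/2\rfloor$. Call a square matrix $H'$ *banded* if $H'_{ij}=0$ for $|i-j|\ge b$. Two partitions into intervals of length at most $2b$, shifted by $b$, define two block spaces. Every banded matrix is a sum of two matrices with disjoint supports, one from each space. Using the lemma for all pairs of these spaces gives $q(H',H')\ge(\tau-2\zeta)\|H'\|^2$. Hence
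$$\|T'^TH'-H'^TT'\|\ge c\|H'\|\quad\text{for all banded }H'.\tag{11}$$
Taking $H'=xe_1^T$ shows that
$$\|T'^Tx\|\ge\tfrac c2\|x\|\quad\text{if }x\text{ is supported on the first }b\text{ coordinates}.\tag{12}$$

The empirical law of the $d_i$ converges to a law without atoms. So there is a fixed $\delta>0$ such that every interval of length $\delta$ contains at most $b$ of them.

Given $H$, put $\Delta=\|L_T^*H\|+\|L_D^*H\|$. Write $H=H_0+R$ with $H_0=[H'\ H'']$, where $H'$ is the banded part of the left block and $H''$ keeps the first $b$ rows of the right block. Set $d_j=0$ for $j>N$. On the support of $R$ we have $|d_i-d_j|\ge\delta$. Equation (7) gives
$$\delta^2\|R\|^2\le\sum_{i,j}(d_i-d_j)^2H_{ij}^2\le2\|L_D^*H\|^2.$$
Thus $\|R\|\le C\Delta$, and therefore $\|T^TH_0-H_0^TT\|\le C\Delta$. The upper blocks of this last matrix are
$$T'^TH'-H'^TT'\qquad\text{and}\qquad T'^TH''-H'^TT''.$$
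The first block and (11) give $\|H'\|\le C\Delta$. The second block and (12), applied to each column of $H''$, then give $\|H''\|\le C\Delta$. So $\|H\|\le C\Delta$ for all $H$, which is the required gap. $\square$

## Appendix D. Proof of Proposition 4

We use resolvent identities derived from Haar invariance, as in [22]. Products of two resolvents are a standard way to control diagonal overlaps; see [23].

Absorb $\sqrt\lambda$ into $S$. The assumptions imply $\frac1N\|S\|^2\to\int x^2d\mu_S$ in $L^1$. The normalized sums in (4) are bounded by $C(1+\frac1N\|S\|^2)$, so they are uniformly integrable.

By conditioning and passing to almost surely convergent subsequences, it suffices to treat $S=US_0V^T$, with $(U,V)$ Haar on $SO(N)\times SO(M)$. Here $S_0$ and $Z$ are deterministic, their ESDs converge, and $\frac1N\|S_0\|^2\to\int x^2d\mu_S$. The ESD of $Y$ still converges to $\mu_Y$, because restricting to determinant one conditions on an event of probability $1/4$.

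### A. Overlap Measures

Put $n=N+M$ and $\mathcal S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$, and define $\mathcal Z,\mathcal Y$ likewise. Let $P_1,P_2$ project onto the two blocks. Put $J=P_1-P_2$ and $\langle X\rangle=\frac1n\mathbb E\operatorname{Tr}X$. The matrix $J\mathcal S=-\mathcal SJ$ is antisymmetric.

Taking entries in a real orthonormal eigenbasis of $\mathcal Y$, with eigenvalues $s_i$, define
$$\nu_N=\frac1n\mathbb E\sum_i\delta_{s_i},\qquad\nu'_N=\frac1n\mathbb E\sum_i\mathcal S_{ii}\,\delta_{s_i},$$
$$m_N=\frac1n\mathbb E\sum_{i,j}\mathcal S_{ij}^2\,\delta_{(s_i,s_j)},\qquad m_N'=\frac1n\mathbb E\sum_{i,j}(J\mathcal S)_{ji}\mathcal S_{ij}\,\delta_{(s_i,s_j)}.$$
We have $\nu_N\to\nu=\frac{2\alpha}{1+\alpha}\bar\mu_Y+\frac{1-\alpha}{1+\alpha}\delta_0$.

For $0\le\phi\le1$, either marginal of $m_N$ integrates $\phi$ to
$$\langle\mathcal S^2\phi(\mathcal Y)\rangle\le L\int\phi\,d\nu_N+\langle(\mathcal S^2-L)_+\rangle.$$
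The last term tends to zero as $L\to\infty$, uniformly in $N$. The marginals of $|m_N'|$ are dominated by those of $m_N$, because $J\mathcal S(J\mathcal S)^T=(J\mathcal S)^TJ\mathcal S=\mathcal S^2$. Cauchy–Schwarz also gives $|\int\phi\,d\nu_N'|\le C\|\phi\|_{L^2(\nu_N)}$ for every bounded $\phi$.

Along a further subsequence of any subsequence, we therefore have the following weak limits:

- $\nu_N'\to\xi\nu$ with $\xi\in L^2(\nu)$. Conjugation by $J$ shows that $\xi$ is odd.
- $m_N\to m$, a symmetric measure with marginals $w\nu$ for some $w\in L^1(\nu)$.
- $m_N'\to m'$, a finite signed measure that changes sign when the coordinates are exchanged.

The vectors $(u_i,\pm v_i)/\sqrt2$ are eigenvectors of $\mathcal Y$, and the corresponding diagonal entries of $\mathcal S$ are $\pm o_i$. Since the diagonal $\{s=t\}$ is closed, (4) follows once we prove
$$\xi=\xi^*\quad\mu_Y\text{-a.e.},\qquad m(\{s=t\})\le\int\xi^2d\nu.\tag{13}$$

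### B. Resolvent Relations

Fix $z=x+i\eta$ with $\eta>0$, and let $G=(z-\mathcal Y)^{-1}$. For block diagonal antisymmetric $\Omega$, differentiate along $\mathcal S\mapsto e^{t\Omega}\mathcal Se^{-t\Omega}$. Then $\partial_\Omega G=G(\Omega\mathcal S-\mathcal S\Omega)G$.

Suppose that a matrix function $F$ satisfies $\partial_\Omega F=\sum_rX_r\Omega X_r'$. Haar invariance gives $\mathbb E\operatorname{Tr}(\Omega^T\partial_\Omega F)=0$. Summing over $\Omega=e_ae_b^T-e_be_a^T$, with $a<b$ in block $j$, we get
$$\sum_r\mathbb E\big[\operatorname{Tr}(P_jX_r)\operatorname{Tr}(P_jX_r')\big]=\sum_r\mathbb E\operatorname{Tr}(P_jX_r^TP_jX_r').\tag{14}$$
We use two choices of $F$:

- For $F=G\Psi$, with $\Psi$ deterministic and bounded in operator norm, the pairs $(X_r,X_r')$ are $(G,\mathcal SF)$ and $(-G\mathcal S,F)$.
- For $F=G\mathcal SG^*$, they are $(G,\mathcal SF)$, $(-G\mathcal S,F)$, $(G,\mathcal SG^*)$, $(-G\mathcal S,G^*)$, $(F,\mathcal SG^*)$ and $(-F\mathcal S,G^*)$.

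In each pair, one member is $G$ or $G\mathcal S$, up to sign and adjoint. Since $\|\mathcal S\|^2=O(N)$, this member has Frobenius norm $O(\sqrt N)$. Its block traces are $O(N)$-Lipschitz in $(U,V)$, so their variances are $O(N)$ by (9). The other member has Frobenius norm and block traces of size $O(N)$. Dividing (14) by $n^2$ therefore gives
$$\sum_r\langle P_jX_r\rangle\langle P_jX_r'\rangle=o(1),\qquad j=1,2.\tag{15}$$

### C. Identification of $\xi$

Put
$$g_1=\mathcal G(z),\qquad g_2=\alpha g_1+\frac{1-\alpha}z,\qquad\kappa_1=\int\frac{\xi(s)}{z-s}\,d\bar\mu_Y(s).$$
The quantities $\frac1N\mathbb E\operatorname{Tr}P_1G$ and $\frac1M\mathbb E\operatorname{Tr}P_2G$ tend to $g_1$ and $g_2$. Since $G^T=G$, we have $\operatorname{Tr}(JG\mathcal S)=0$. Thus $\frac1N\mathbb E\operatorname{Tr}(P_jG\mathcal S)\to\kappa_1$ for both $j$.

Let $\omega=\omega_1P_1+\omega_2P_2$, where $\omega_1=z-\kappa_1/g_1$ and $\omega_2=z-\alpha\kappa_1/g_2$. For $F=G\Psi$, divide (15) by $\langle P_jG\rangle$ and sum over $j$. This gives $\langle\mathcal SG\Psi\rangle=\langle(z-\omega)G\Psi\rangle+o(1)$. Since $\mathcal SG=(z-\mathcal Z)G-I$,
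$$\langle(\omega-\mathcal Z)G\Psi\rangle=\langle\Psi\rangle+o(1).$$

Take $z=iv$ with $v$ large. By oddness of $\xi$, the number $\kappa_1$ is real and $O(v^{-2})$. So the $\omega_j$ are purely imaginary, and $\omega_j/z\to1$ as $v\to\infty$. We may then choose $\Psi=P_1(\omega-\mathcal Z)^{-1}$, which gives
$$g_1=\int\frac{\omega_2}{\omega_1\omega_2-t^2}\,d\mu_Z(t).$$
Put $u=1/(\omega_1\omega_2)<0$ and $\ell=zg_1-1-\kappa_1$. By definition, $\omega_1g_1=1+\ell$ and $\omega_2g_2=1+\alpha\ell$. The last display says that $\ell=\mathcal M_{\mu_Z}(u)$, so $g_1g_2=\mathcal H_{\mu_Z}(u)$. Hence $\ell=\mathcal C_{\mu_Z}(g_1g_2)$, that is,
$$\mathcal L(z)=\int\frac{s-\xi(s)}{z-s}\,d\bar\mu_Y(s).$$
This gives the analytic extension and shows that $\xi$ does not depend on the subsequence. The extension is real on the imaginary axis, so $\xi_\eta(0)=0$.

For $\phi\in L^1(\mu)$, the ratio of the Poisson integrals of $\phi\mu$ and $\mu$ converges to $\phi$ $\mu$-almost everywhere [24]. Thus $\xi_\eta\to\xi$, which is the first claim in (13).

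### D. Mass on the Diagonal

Return to general $z=x+i\eta$. Put $F=G\mathcal SG^*$, $g=\langle G\rangle$ and $\kappa=\langle G\mathcal S\rangle$. Summing (15) over $j$ gives
$$\sum_r\big[\langle X_r\rangle\langle X_r'\rangle+\langle JX_r\rangle\langle JX_r'\rangle\big]=o(1).$$
Insert the six pairs and use
$$\langle F\rangle=-\frac{\operatorname{Im}\kappa}\eta,\quad\langle JG\rangle=\frac{N-M}{nz},\quad\langle JG\mathcal S\rangle=\langle J\mathcal SG^*\rangle=0,\quad\langle JF\mathcal S\rangle=-\langle J\mathcal SF\rangle.$$
The result is
$$i\Big[\operatorname{Im}g\,\langle\mathcal SF\rangle+\frac{(\operatorname{Im}\kappa)^2}\eta+\operatorname{Im}(g\bar\kappa)\Big]=\frac{M-N}n\operatorname{Re}\Big(\frac1z\Big)\langle J\mathcal SF\rangle+o(1).\tag{16}$$

For a finite signed measure $\sigma$ on $\mathbb R^2$, define
$$\sigma_\eta(x)=\frac\eta\pi\iint\frac{d\sigma(s,t)}{(z-s)(\bar z-t)}.$$
Let $dm''=(\xi(t)-\xi(s))\,d\nu(s)d\nu(t)$. Both $m'$ and $m''$ change sign when the coordinates are exchanged, so they vanish on the diagonal. The integral $\frac\eta\pi\int\frac{dx}{|z-s||z-t|}$ is at most $1$, and it tends to zero as $\eta\to0$ if $s\ne t$. By dominated convergence,
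$$\int(|m_\eta'|+|m_\eta''|)\,dx\to0.\tag{17}$$

Now make $x$ random: let $x=s+\eta\mathsf C$, where $s\sim\nu$ and $\mathsf C$ is an independent standard Cauchy variable. Let $r(x)$ be its density, and put $\tilde\xi(x)=\mathbb E[\xi(s)|x]$. As $N\to\infty$, we have $-\operatorname{Im}g/\pi\to r$ and $-\operatorname{Im}\kappa/\pi\to\tilde\xi r$. Multiplying the limit of (16) by $\eta/(\pi r)^2$ gives
$$\Big|\frac{m_\eta}r-\tilde\xi^2\Big|\le\frac{1+1/|z|}r\cdot\frac{|m_\eta'|+|m_\eta''|}r.\tag{18}$$

By (17), the second factor tends to zero in mean as $\eta\to0$. The first factor is bounded in probability, for the following reasons:

- For all $\varepsilon,L>0$, $\mathbb P(r(x)<\varepsilon)\le2L\varepsilon+\mathbb P(|x|>L)$.
- On $\{s\ne0\}$, we have $|z|\to|s|>0$.
- On $\{s=0\}$, which matters only if $\nu(\{0\})>0$, we have $|z|\,r(x)\ge\nu(\{0\})/(\pi\sqrt{1+\mathsf C^2})$.

So the left side of (18) tends to zero in probability. It is also uniformly integrable, since $|m_\eta|/r\le\mathbb E[w(s)|x]$ and $\tilde\xi^2\le\mathbb E[\xi(s)^2|x]$. Taking expectations and using Jensen's inequality,
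$$\limsup_{\eta\to0}\int m_\eta(x)\,dx\le\int\xi^2d\nu.$$
Finally, a residue computation and the symmetry of $m$ give
$$\int m_\eta(x)\,dx=\iint\frac{4\eta^2}{4\eta^2+(s-t)^2}\,dm(s,t)\ge m(\{s=t\}).$$
This proves the second claim in (13). $\square$
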